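# Change Points in Functional Regression Time Series without Mixing: Detection Boundaries, Localization and Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a functional linear regression whose slope changes at unknown times, with covariate curves that are stationary but otherwise arbitrarily dependent. Neither mixing nor ergodicity is assumed, so the slopes and the covariance operator need not be estimable. Given the covariates, the errors are independent and centred. Bounds on the error variance, the norm of the slopes and the spacing $\Delta$ are known. For slopes in a reproducing kernel Hilbert space, with eigenvalue decay $l^{-2r}$, we construct a procedure that detects a change of size $\kappa$ with probability tending to one, and locates it at the independent-data rate $\kappa^{-2}$, once $\kappa^2\gg(\log n/\Delta)^{1-1/(2r)}$. This requires that the effect of the change on the conditional mean does not concentrate near zero. For testing at level $1/n$ against one change in the central half of the sample, this order is optimal. The procedure also gives confidence intervals that are valid in finite samples for every covariate sequence and every change size. Finally, detection remains possible when the curves and the slopes are merely bounded in $\mathcal L^2$, by $B$ and $R$. For one central change that moves every conditional mean by at least $\kappa$, the boundary is then $\kappa=\pi RB/\log n$, including the constant.

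## 1 Introduction

Functional linear regression predicts a scalar response from a random curve. Penalization in a reproducing kernel Hilbert space (RKHS) gives minimax optimal predictions from independent observations (Cai and Yuan, 2012). When curves are collected over time, they are usually dependent, and the regression relationship may change. We observe

$$y_j=\langle X_j,\beta_j^*\rangle+\varepsilon_j,\qquad 1\le j\le n, \tag{1}$$

where $\beta_j^*\ne\beta_{j+1}^*$ exactly at the change points $\eta_1<\dots<\eta_{\mathcal K}$. With $\eta_0=0$ and $\eta_{\mathcal K+1}=n$, put

$$\delta_k=\beta^*_{\eta_k+1}-\beta^*_{\eta_k},\qquad \kappa_k^2=\mathbb E\langle X_1,\delta_k\rangle^2,\qquad \kappa=\min_k\kappa_k,\qquad \Delta=\min_k(\eta_k-\eta_{k-1}).$$

Tests for changes in functional linear models were developed by Horváth and Reeder (2012), Kutta, Dierickx and Dette (2022) and, for the concurrent model, Basu and Otto (2026). Our starting point is Kumar, Xu, Cho and Wang (2024). They treat (1) in an RKHS with eigenvalue decay $l^{-2r}$, $r>1$, under sixth moments and polynomially decaying strong mixing coefficients. For $\Delta\asymp n$, and up to logarithms, they obtain consistency when $\kappa^2\gg n^{-2r/(2r+1)}$. They obtain the localization rate $\kappa_k^{-2}$ and limit laws when $\kappa^2\gg n^{-r/(2r+1)}$. Their confidence intervals cover vanishing changes, and they leave non-vanishing changes as an open problem.

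That analysis uses weak dependence to estimate the slopes on the two sides of a change. Weak dependence is a substantial restriction on a sequence of curves. Even scalar autoregressions can fail to be strongly mixing (Andrews, 1984). Curves may have long memory, or may be cut from overlapping windows of a single path, so that their dependence range is comparable to $\Delta$.

Without weak dependence, two difficulties arise. First, the slopes may be impossible to estimate, as when $X_1=\dots=X_n$. Second, an infinite-dimensional stationary sequence can keep moving into new directions. A *constant* slope can then produce an abrupt shift in the responses, which imitates a change. We show that stationarity alone nevertheless suffices, and we determine how large a change must be so that it cannot be imitated.

### 1.1 List of contributions

Throughout, the errors are conditionally independent and centred given the covariates, and bounds on their variance and on the norm of the slopes are known.

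- **Localization under stationarity alone.** Suppose that $\Delta$ is known up to a constant factor, $\langle X_1,\delta_k\rangle$ satisfies a small-ball condition, and $\kappa^2\gg(\log n/\Delta)^{1-1/(2r)}$. Then each change is detected with probability tending to one and located with error $O_{\mathbb P}(\kappa_k^{-2})$. A version holds for arbitrary deterministic curves, outside a small set of change positions (Theorem 1 and Corollary 1).
- **A matching lower bound.** For one central change and level $1/n$, the order $(\log n/n)^{1-1/(2r)}$ cannot be improved. This holds even with Gaussian errors and sixth-moment equivalence of the covariates (Theorem 2).
- **An exact boundary without smoothness.** For stationary curves with $\|X_j\|\le B$ and slopes with $\|\beta_j^*\|\le R$, the boundary for detecting one central change with $|\langle X_j,\delta_1\rangle|\ge\kappa$ is $\kappa=\pi RB/\log n$ (Theorem 3).
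- **Inference in both regimes.** Our confidence intervals are conservative but valid in finite samples, for any covariates and any change size. Under the conditions of the first item, their length is $O_{\mathbb P}(\kappa_k^{-2})$ (Theorem 4).

For $r>1$ we have $\frac r{2r+1}<1-\frac1{2r}<\frac{2r}{2r+1}$. Thus we reach the rate $\kappa_k^{-2}$ for polynomially smaller changes than Kumar et al. (2024), while their consistency threshold is unattainable without control of the mixing coefficients. The two sets of assumptions are not nested. They allow errors that are serially dependent or that influence later covariates, and we do not.

Fryzlewicz (2024) constructs intervals that must contain a change, with coverage for any finite-dimensional design. Hore and Ramdas (2026) obtain distribution-free confidence sets from exchangeability. Our main question is when a valid procedure can have power under arbitrary dependence.

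Several of our tools are borrowed. The scan follows Baranowski, Chen and Fryzlewicz (2019) and Kovács et al. (2023). We take medians of independent fits as in Hsu and Sabato (2016), and use the influence function of Catoni (2012) in the supermartingale form of Wang and Ramdas (2023). The bounds relating prediction error, leverage and log-determinants come from the bandit literature (Srinivas et al., 2010; Abbasi-Yadkori, Pál and Szepesvári, 2011; Vakili et al., 2021). The constant $\pi$ originates in the norm of triangular truncation (Kwapień and Pełczyński, 1970; Angelos, Cowen and Narayan, 1992; Mathias, 1993).

### 1.2 Basics of RKHS

Let $K$ be a continuous nonnegative definite kernel on a compact set, and use the same letter for its integral operator on $\mathcal L^2$. Every $\beta$ in the RKHS $\mathcal H(K)$ can be written as $K^{1/2}f$ with $\|f\|=\|\beta\|_{\mathcal H(K)}$. We write

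$$Z_j=K^{1/2}X_j,\qquad \beta_j^*=K^{1/2}f_j,\qquad \mu_j=\langle X_j,\beta_j^*\rangle=\langle Z_j,f_j\rangle .$$

For stationary covariates, let $\Sigma=\mathbb E[X_1\otimes X_1]$ and $T=K^{1/2}\Sigma K^{1/2}=\mathbb E[Z_1\otimes Z_1]$. The eigenvalues of $T$ are $\mathfrak s_1\ge\mathfrak s_2\ge\cdots$.

### 1.3 Notation and organization

Norms and inner products without subscripts are those of $\mathcal L^2$, and $\mathbf I$ is the identity. Intervals consist of integers. An interval $(s,e]$ *contains the change point* $\eta$ if $s<\eta<e$. The letter $C$ denotes an absolute constant whose value may vary.

Section 2 describes the procedure, Section 3 gives the upper and lower bounds, and Section 4 treats confidence intervals. All proofs are in the appendices.

## 2 Change point estimation

We compare two predictions of the same response, one trained on earlier data and one on later data. Predictions are needed only at observed curves, where their accuracy can be computed from the covariates.

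The inputs are a level $\alpha\in(0,1)$ and an integer bandwidth $1\le m\le\Delta/3$. Let $\sigma^2$ and $R$ be the known bounds on the error variance and on $\|\beta_j^*\|_{\mathcal H(K)}$. Dividing the responses by $\sigma$ and multiplying $K$ by $R^2/\sigma^2$, we take $\sigma=R=1$, except in Section 3.3 and Appendix C. Set

$$\tau=\log(4n^2/\alpha),\qquad L=\lceil15\tau\rceil .$$

Independently of the data, draw i.i.d. labels $g_j$ with $\mathbb P(g_j=0)=1/2$ and $\mathbb P(g_j=g)=1/(2L)$ for $1\le g\le L$. Responses with label $0$ are reserved for Step 2. For an index set $A$, let $A_g=\{j\in A:g_j=g\}$ and

$$V_A=\mathbf I+\sum_{i\in A}Z_i\otimes Z_i,\qquad \widehat f_A=V_A^{-1}\sum_{i\in A}y_iZ_i,\qquad \ell_A(j)=\langle Z_j,V_A^{-1}Z_j\rangle .$$

Here $\widehat f_A$ is a ridge estimator and $\ell_A(j)$ is the leverage of the $j$th curve. Predictions and leverages can be computed from the matrix $(\langle X_i,KX_j\rangle)_{i,j}$. Define

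$$\widehat\mu_A(j)=\operatorname*{median}_{1\le g\le L}\langle Z_j,\widehat f_{A_g}\rangle,\qquad w_A(j)=\min\Big\{w\ge0:\ \#\{1\le g\le L:16\ell_{A_g}(j)\le w^2\}\ge\tfrac{3L}4\Big\}.$$

The half-width $w_A(j)$ does not involve the responses, and it can only decrease when $A$ grows.

For an interval $I=(s,e]$, the training windows are $A^-=(s-m,s]$ and $A^+=(e,e+m]$. For $j\in I$, put

$$d_j=\widehat\mu_{A^+}(j)-\widehat\mu_{A^-}(j),\qquad c_j=\tfrac12\{\widehat\mu_{A^+}(j)+\widehat\mu_{A^-}(j)\},\qquad w_j=\max\{w_{A^-}(j),w_{A^+}(j)\}.$$

With $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$, the score of observation $j$ is

$$\xi_j=\psi\big(a_j(y_j-c_j)\big),\qquad a_j=\frac{d_j}{4(1+d_j^2)}\,\mathbf 1\{|d_j|\ge4w_j\}. \tag{2}$$

These quantities depend on $I$. The score tends to be negative before a change and positive after it. It vanishes unless the two predictions are well separated.

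### Step 1: preliminary intervals

Let $\mathcal J$ consist of the intervals $(s,e]=(ih,(i+3)h]$, where $i$ is an integer, $h\in\{1,2,4,\dots\}$, $3h\le m$, $s\ge m$ and $e\le n-m$. Then $|\mathcal J|\le2n$. An interval in $\mathcal J$ is *flagged* if

$$\max_{s<t<e}\ \min\Big\{-\sum_{s<j\le t,\ g_j\ne0}\xi_j,\ \sum_{t<j\le e,\ g_j\ne0}\xi_j\Big\}>\tau. \tag{3}$$

Select a shortest flagged interval, discard all flagged intervals that meet it, and repeat until none remain. Let $\widehat{\mathcal K}$ be the number of selected intervals. A change point is *detected* if a selected interval contains it.

### Step 2: refined estimator

For each selected interval $(s,e]$, compute

$$Q(t)=\sum_{s<j\le t,\ g_j=0}\xi_j,\qquad \widetilde\eta\in\operatorname*{arg\,min}_{s<t<e}Q(t). \tag{4}$$

If $\eta_k$ is detected, $\widetilde\eta_k$ denotes the estimator from the interval that contains it.

## 3 Theoretical properties

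**Assumption 1.** (i) Given the covariate sequence, the errors are independent, with mean zero and variances at most $\sigma^2$. (ii) $\|\beta_j^*\|_{\mathcal H(K)}\le R$ for all $j$.

**Assumption 2.** The sequence $(X_j)_{j\in\mathbb Z}$ is strictly stationary and $\mathbb E\|X_1\|^2<\infty$.

The errors may be heteroscedastic and heavy-tailed. All distributions may depend on $n$. The next assumption is used only to turn finite-sample bounds into rates.

**Assumption 3.** There are $r>1/2$, $C_1>0$ and a function $\omega$ with $\omega(u)\to0$ as $u\downarrow0$, none depending on $n$, such that:

(i) $\mathfrak s_l\le C_1l^{-2r}$ for all $l$;

(ii) $\mathbb P(|\langle X_1,\delta_k\rangle|<u\kappa_k)\le\omega(u)$ for all $k$ and $u>0$;

(iii) $\rho_n:=\kappa^2(\Delta/\log n)^{1-1/(2r)}\to\infty$.

Conditions (i) and (ii) concern the law of a single curve. For a centred Gaussian curve, (ii) holds with $\omega(u)=u$. Some condition of this kind is needed, since otherwise all the curves could be orthogonal to $\delta_k$ with probability $1/2$.

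### 3.1 Consistency and the rate of localization

For a nonnegative trace-class operator $S$, define

$$\Gamma(S)=\frac Lm\Big\{1+\log\det\Big(\mathbf I+\frac mLS\Big)\Big\}.$$

**Theorem 1.** *Suppose that Assumption 1 holds and $3m\le\Delta$.*

*A. (No false detections) Conditionally on the covariates, with probability at least $1-\alpha$, each selected interval contains exactly one change point.*

*B. (Stationary covariates) Under Assumption 2, for every $k$, $\theta\in(0,1]$ and $z>0$,*

$$\mathbb P\Big(\eta_k\text{ is detected and }|\widetilde\eta_k-\eta_k|\le\frac{832z}{\theta^2}\Big)\ge1-2\alpha-4\exp(-z)-C\,\mathfrak r_k(\theta), \tag{5}$$

*where*

$$\mathfrak r_k(\theta)=\mathbb P(|\langle X_1,\delta_k\rangle|<\theta)+\Gamma(T)/\theta^2 .$$

*C. (Arbitrary covariates) Let $X_1,\dots,X_n$ be deterministic, $\widehat T=n^{-1}\sum_jZ_j\otimes Z_j$ and $\epsilon\in(0,1)$. There is a set $\mathcal B$ of at most $\epsilon n$ positions, not depending on the slopes or the errors, such that (5) holds for every $\eta_k\notin\mathcal B$, with*

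$$\mathfrak r_k(\theta)=\max_{1\le i\le m}\frac{\#\{j\in(\eta_k-i,\eta_k+i]:|\langle X_j,\delta_k\rangle|<\theta\}}{2i}+\frac{\Gamma(\widehat T)}{\epsilon\theta^2}.$$

An exceptional set in part C is unavoidable. Take orthonormal $\phi_1,\phi_2$ and $X_j=\phi_1+\phi_2\mathbf 1\{j>\eta\}$. A change at $\eta$ in the coefficient of $\phi_1$ is then reproduced by a constant coefficient on $\phi_2$. The proof shows that a log-determinant limits how often a sequence can create such positions. Stationarity then makes it unlikely that a given $\eta_k$ is one of them.

**Corollary 1.** *Suppose that Assumptions 1–3 hold, $\alpha=1/n$, $m\asymp\Delta$ and $3m\le\Delta$. Then, uniformly in $k$, $\eta_k$ is detected with probability tending to one and*

$$\kappa_k^2|\widetilde\eta_k-\eta_k|=O_{\mathbb P}(1).$$

*Moreover, $\widehat{\mathcal K}/\mathcal K\to1$ in probability. We have $\mathbb P(\widehat{\mathcal K}=\mathcal K)\to1$ if $\mathcal K$ is bounded, or if $\omega(u)=O(u)$ and $\rho_n/\mathcal K^3\to\infty$.*

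The rate $\kappa_k^{-2}$ matches the lower bound for independent observations in Lemma 1 of Kumar et al. (2024).

### 3.2 Minimax lower bound

Fix $r>1/2$. Let $K$ have eigenvalues $\varrho_1\ge\varrho_2\ge\dots>0$ with $\sum_ll^{-2r}/\varrho_l<\infty$. This ensures that square-integrable covariates with $\mathfrak s_l\asymp l^{-2r}$ exist. Let $\mathfrak P$ be the class of models (1) such that:

- the errors are i.i.d. $N(0,1)$ and independent of the covariates, and $\|\beta_j^*\|_{\mathcal H(K)}\le1$;
- the covariates are centred, satisfy Assumption 2, and are geometrically strongly mixing, with no uniform bound on the mixing coefficients;
- $C_1^{-1}l^{-2r}\le\mathfrak s_l\le C_1l^{-2r}$ for all $l$;
- $(\mathbb E\langle X_1,f\rangle^6)^{1/6}\le C_2(\mathbb E\langle X_1,f\rangle^2)^{1/2}$ for all $f\in\mathcal L^2$.

Let $\mathfrak P_0\subset\mathfrak P$ be the models without a change. Let $\mathfrak P_1(\kappa)\subset\mathfrak P$ be those with a single change $\eta\in[n/4,3n/4]$ and $|\langle X_j,\delta_1\rangle|=\kappa$ almost surely.

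**Theorem 2.** *There are $c,C_1>0$ depending only on $r$, and absolute constants $c',C_2>0$, such that the following hold for $n\ge20$.*

*A. (Detection) Let $\exp(-n)\le\alpha\le1/2$ and $0<\kappa^2\le c\{\log(1/\alpha)/n\}^{1-1/(2r)}$. Every test of level $\alpha$ over $\mathfrak P_0$ has power at most $1/2+5\alpha^{1/4}$ at some member of $\mathfrak P_1(\kappa)$.*

*B. (Localization) If $0<\kappa^2\le c(\log2/n)^{1-1/(2r)}$, then*

$$\inf_{\widehat\eta}\ \sup_{\mathbb P\in\mathfrak P_1(\kappa)}\mathbb P(|\widehat\eta-\eta|\ge n/10)\ge c'.$$

Take $\alpha=1/n$ and $m=\lfloor n/12\rfloor$. By Theorem 1 and Corollary 1, the test $\mathbf 1\{\widehat{\mathcal K}\ge1\}$ has level $1/n$, and its power tends to one uniformly over $\mathfrak P_1(\kappa)$ when $\rho_n\to\infty$. Hence the detection boundary at this level is

$$\kappa^2\asymp(\log n/n)^{1-1/(2r)}.$$

At a fixed level, our two bounds differ by a logarithmic factor. Within that logarithmic range, the minimax localization error falls from order $n$ to order $\kappa^{-2}$. The exponent $1-1/(2r)$ is that of the squared pointwise risk over a Sobolev ball (Donoho and Low, 1992), although $\kappa$ is an integrated quantity.

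### 3.3 The exact boundary without smoothness

The exponent above vanishes as $r\downarrow1/2$, which raises the question whether anything is detectable without a kernel. In this subsection, $B$, $R$ and $\sigma$ are fixed, Assumption 1(i) holds, and

$$\|X_j\|\le B\ \text{ almost surely},\qquad\|\beta_j^*\|\le R. \tag{6}$$

Let $q=\lceil\log^{16}n\rceil$, and let $\bar y_j$ be $y_j$ clipped to $[-\log^4n,\log^4n]$. An interval $I$ is *rejected* if no $\beta$ with $\|\beta\|\le R$ satisfies

$$\Big\|\frac1q\sum_{j\in U}(\bar y_j-\langle X_j,\beta\rangle)X_j\Big\|\le\log^{-3}n\quad\text{for all intervals }U\subset I\text{ of length }q. \tag{7}$$

This is a convex feasibility problem, in the spirit of Fryzlewicz (2024).

**Theorem 3.** *Suppose that Assumption 1(i) and (6) hold. Fix $\gamma,a\in(0,1)$ and let $n$ be large enough.*

*A. With probability at least $1-1/n$, every rejected interval contains a change point.*

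*B. Under Assumption 2, for $n^a\le m\le\Delta$, the interval $(\eta_k-m,\eta_k+m]$ is rejected with probability at least*

$$1-\mathbb P\Big(\frac1q\sum_{j=1}^q|\langle X_j,\delta_k\rangle|<(1+\gamma)\frac{\pi RB}{\log m}\Big)-o(1).$$

*The $o(1)$ term depends only on $n,B,R,\sigma,\gamma,a$.*

*C. Let $0<\kappa\le(1-\gamma)\pi RB/\log n$. Consider the models satisfying (6) and Assumption 2, with i.i.d. $N(0,\sigma^2)$ errors independent of the covariates. Any test of level $\alpha$ over those without a change has power at most $3\alpha$ at some model with one change in $[n/4,3n/4]$ and $|\langle X_j,\delta_1\rangle|=\kappa$ almost surely.*

If an interval is rejected, so is $(0,n]$. Thus, for one central change with $|\langle X_j,\delta_1\rangle|\ge\kappa$, uniformly consistent detection is possible if $\liminf\kappa\log n>\pi RB$ and impossible if $\limsup\kappa\log n<\pi RB$. In the first case, part B applies with $m=\lceil n^a\rceil$ for some $a<1$. A shortest rejected interval then locates the change to within $2m=o(n)$.

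## 4 Confidence intervals for the change points

We return to the procedure of Section 2. For a selected interval $(s,e]$ and $x\ge0$, let $\mathcal C(x)$ be the smallest interval that includes

$$\Big\{t:\ s<t<e,\quad Q(t)\le Q(\widetilde\eta)+x\Big\}.$$

This has the form of the likelihood ratio sets of Siegmund (1988). Write $\mathcal C_k(x)$ when the selected interval contains $\eta_k$.

**Theorem 4.** *Suppose that Assumption 1 holds and $3m\le\Delta$.*

*A. (Coverage) Conditionally on the covariates, for every $k$,*

$$\mathbb P\big(\eta_k\text{ is detected and }\eta_k\notin\mathcal C_k(x)\big)\le\alpha+2\exp(-x).$$

*For $\alpha'\in(0,1)$ and $x=\log(2\widehat{\mathcal K}/\alpha')$, with conditional probability at least $1-\alpha-\alpha'$, each of the $\widehat{\mathcal K}$ disjoint sets $\mathcal C(x)$ includes a change point.*

*B. (Length) For fixed $x\ge0$, the lower bounds in Theorem 1B and 1C also hold for the event that $\eta_k$ is detected and every $t\in\mathcal C_k(x)$ satisfies $|t-\eta_k|\le832(x+z)/\theta^2$.*

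Under the conditions of Corollary 1, $\mathcal C_k(x)$ therefore has length $O_{\mathbb P}(\kappa_k^{-2})$. The same interval serves vanishing and non-vanishing changes, and it needs no estimate of $\kappa_k$ or of a long-run variance. For errors satisfying Assumption 1, this gives a conservative answer to the open problem of Kumar et al. (2024).

## 5 Discussion

Arbitrary stationary dependence among the covariates raises the detection boundary, but leaves the localization rate above that boundary unchanged. Smoothness makes the difference between a polynomial and a logarithmic boundary.

The results have limits. Assumption 1 excludes covariates built from past responses, as in the stock index example of Kumar et al. (2024). The lower bounds concern $\Delta\asymp n$, and we do not claim that the dependence on $\mathcal K$ in Corollary 1 is optimal. The covariates in Theorem 2 are not jointly Gaussian, so the boundary for Gaussian sequences remains open. The numerical constants were chosen to keep the proofs short and are not tuned for practice.

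## Appendix A. Proof of Theorem 1 and Corollary 1

We use Ville's inequality: a nonnegative supermartingale started at $1$ reaches the level $u$ with probability at most $1/u$. Lemmas 1–3 and Proposition 1 are proved in Section A.1.

Let $m'=\lceil m/2\rceil$ and $p=1/(2L)$. Let $\mathcal S$ be a random set that includes each integer independently with probability $p$. Define

$$\nu_j^-=\mathbb E_{\mathcal S}\log\{1+\ell_{\mathcal S\cap[j-m',j-1]}(j)\},\qquad \nu_j^+=\mathbb E_{\mathcal S}\log\{1+\ell_{\mathcal S\cap[j+1,j+m']}(j)\},$$

and $\nu_j=\nu_j^-+\nu_j^+$. These are functions of the covariates. For deterministic covariates, set $X_j=0$ outside $[1,n]$.

**Proof of part A.** Condition on the covariates and the labels. Say that $I\in\mathcal J$ has *valid bands* if

$$|\widehat\mu_A(j)-\langle Z_j,f\rangle|\le w_A(j)\quad\text{for all }j\in I$$

whenever $A\in\{A^-,A^+\}$ and $f_i=f$ for all $i\in A$. This involves at most $2n^2$ inequalities over all of $\mathcal J$. By Lemma 1, all bands are valid except with probability $2n^2\exp(-\tau)=\alpha/2$.

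Suppose that $I=(s,e]$ contains no change point. The interval $(s-m,e+m]$ has length at most $\Delta$, so it contains at most one. Hence the slope is constant on $(s-m,e]$ or on $(s,e+m]$.

In the first case, condition also on the responses outside $I$. They determine whether $I$ has valid bands. If it does, Lemma 2 shows that $\exp(\sum_{t<j\le e,\,g_j\ne0}\xi_j)$ is a supermartingale as $t$ decreases. So (3) holds with probability at most $\exp(-\tau)$. The second case is symmetric and uses the first sum in (3). The union bound over $\mathcal J$ costs $2n\exp(-\tau)\le\alpha/2$.

Therefore the event

$$\mathcal E=\{\text{all bands are valid, and every flagged interval contains a change point}\}$$

has probability at least $1-\alpha$. Intervals in $\mathcal J$ have length at most $\Delta/3$, so part A follows.

On $\mathcal E$, two flagged intervals meet if and only if they contain the same change point. Step 1 thus selects a shortest flagged interval for each change point that has one.

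**Proof of parts B and C.** Let $h$ be as in Proposition 1. If $6h>m$, then $L/(m\theta^2)\ge1/1664$, and (5) is trivial for $C\ge1664$. Otherwise apply Proposition 1 with $x=0$, noting that $\widetilde\eta_k\in\mathcal C_k(0)$.

For part B, take expectations in (8) and use $\mathbb E\nu_j\le8\Gamma(T)$ from Lemma 3.

For part C, put $\nu_t^*=\sup_{i\ge1}(2i)^{-1}\sum_{t-i<j\le t+i}\nu_j$. The Hardy–Littlewood maximal inequality states that $\#\{t:\nu_t^*>u\}\le2u^{-1}\sum_j\nu_j$. By Lemma 3, the set $\mathcal B=\{t:\nu_t^*>32\Gamma(\widehat T)/\epsilon\}$ has at most $\epsilon n$ elements. For $\eta_k\notin\mathcal B$, (8) gives the claim. ∎

**Proof of Corollary 1.** We have $\kappa_k^2\le4\mathfrak s_1\le4C_1$ and $L\asymp\log n$. So $\rho_n\to\infty$ forces $m/L\to\infty$. By Assumption 3(i),

$$\log\det\Big(\mathbf I+\frac mLT\Big)\le\int_0^\infty\log\Big(1+\frac{C_1m}{Lt^{2r}}\Big)dt=\Big(\frac{C_1m}L\Big)^{1/(2r)}\int_0^\infty\log(1+t^{-2r})\,dt,$$

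and the last integral is finite. Hence $\Gamma(T)=O\{(\log n/\Delta)^{1-1/(2r)}\}$.

For small $u$, take $\theta=u\kappa_k\le1$. Then $\mathfrak r_k(\theta)\le\omega(u)+O(u^{-2}\rho_n^{-1})$. In (5), let $n\to\infty$, and then $u\downarrow0$ and $z\to\infty$. This proves the first assertions.

On $\mathcal E$, $\widehat{\mathcal K}$ is the number of detected changes. The expected proportion of missed changes tends to zero, so $\widehat{\mathcal K}/\mathcal K\to1$ in probability. This also settles bounded $\mathcal K$. If $\omega(u)=O(u)$, take $u=\rho_n^{-1/3}$. The expected number of missed changes is then $O(\mathcal K/n+\mathcal K\rho_n^{-1/3})$, and $\mathcal K/n\le1/\Delta\to0$. ∎

### A.1 Technical results for the proof of Theorem 1

**Lemma 1.** *Suppose that $f_i=f$ for all $i\in A$. Given the covariates and the labels,*

$$\mathbb P\big(|\widehat\mu_A(j)-\langle Z_j,f\rangle|>w_A(j)\big)\le\exp(-\tau).$$

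*Proof.* With $u=V_{A_g}^{-1}Z_j$, we have

$$\langle Z_j,\widehat f_{A_g}-f\rangle=-\langle u,f\rangle+\sum_{i\in A_g}\varepsilon_i\langle u,Z_i\rangle .$$

Its second moment is at most $\|u\|^2+\sum_{i\in A_g}\langle u,Z_i\rangle^2=\ell_{A_g}(j)$. So its absolute value exceeds $4\ell_{A_g}(j)^{1/2}$ with probability at most $1/16$, independently over $g$.

By Hoeffding's inequality, this happens for $L/4$ or more groups with probability at most $\exp(-9L/128)\le\exp(-\tau)$. Otherwise more than half of the predictions are within $w_A(j)$ of $\langle Z_j,f\rangle$, and so is their median. ∎

**Lemma 2.** *Fix $I\in\mathcal J$ and $j\in I$, and put $v_j=a_jd_j/8\ge0$. Condition on the covariates, the labels and all responses other than $y_j$.*

*(i) If $|\mu_j-\widehat\mu_{A^-}(j)|\le w_j$, then $\mathbb E\exp(\xi_j)\le\exp(-v_j)$.*

*(ii) If $|\mu_j-\widehat\mu_{A^+}(j)|\le w_j$, then $\mathbb E\exp(-\xi_j)\le\exp(-v_j)$.*

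*Proof.* Since $(1+x+x^2/2)(1-x+x^2/2)\ge1$, we have $\exp\psi(x)\le1+x+x^2/2$ for all real $x$. We may assume $a_j\ne0$, so that $w_j\le|d_j|/4$. In case (i), $\mu_j-c_j=-td_j$ for some $t\in[1/4,3/4]$. Therefore

$$\mathbb E\exp(\xi_j)\le1-\frac{a_jd_j}4+\frac{a_j^2(1+d_j^2)}2=1-v_j .$$

Case (ii) follows in the same way, because $\psi$ is odd. ∎

**Lemma 3.** *Under Assumption 2, $\mathbb E\nu_j\le8\Gamma(T)$. For deterministic covariates, $\sum_j\nu_j\le16n\Gamma(\widehat T)$.*

*Proof.* For $j\notin A$, $\det V_{A\cup\{j\}}=(1+\ell_A(j))\det V_A$. Hence, for an interval $U=(b,b']$ of length at most $m'$,

$$\log\det V_{\mathcal S\cap U}=\sum_{j\in U}\mathbf 1\{j\in\mathcal S\}\log\{1+\ell_{\mathcal S\cap(b,j-1]}(j)\}.$$

Given the covariates, the two factors in each term are independent. Also $(b,j-1]\subset[j-m',j-1]$, and leverage decreases when the index set grows. By concavity of $\log\det$,

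$$p\sum_{j\in U}\nu_j^-\le\mathbb E_{\mathcal S}\log\det V_{\mathcal S\cap U}\le\log\det\Big(\mathbf I+p\sum_{j\in U}Z_j\otimes Z_j\Big).$$

Reversing time gives the same bound for $\nu_j^+$.

In the stationary case, take $|U|=m'$ and use concavity again. This gives $pm'\,\mathbb E\nu_j^\pm\le\log\det(\mathbf I+pm'T)$, so $\mathbb E\nu_j^\pm\le4\Gamma(T)$.

In the deterministic case, partition $[1,n]$ into $N=\lceil n/m'\rceil\le4n/m$ such intervals. Concavity gives $p\sum_j\nu_j^\pm\le N\log\det(\mathbf I+pn\widehat T/N)$, and $pn/N\le m/L$. ∎

**Proposition 1.** *Fix $\eta=\eta_k$, $\theta\in(0,1]$, $x\ge0$ and $z>0$. Let $h$ be the smallest power of two with $h\ge1664\tau/\theta^2$, and suppose that $6h\le m$. Put $i_0=\lceil832(x+z)/\theta^2\rceil$ and*

$$\chi(i)=\frac1{2i}\sum_{\eta-i<j\le\eta+i}\Big(\mathbf 1\{|\langle X_j,\delta_k\rangle|<\theta\}+\frac{\nu_j}{\theta^2}\Big).$$

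*Given the covariates, $\eta$ is detected and $|t-\eta|<i_0$ for all $t\in\mathcal C_k(x)$, except with probability at most*

$$2\alpha+4\exp(-z)+C\{\chi(3h)+\chi(\min\{i_0,3h\})\}. \tag{8}$$

*Proof.* All probabilities are conditional on the covariates. Define

$$D^-=(\eta-m,\eta-3h],\qquad M=(\eta-3h,\eta+3h],\qquad D^+=(\eta+3h,\eta+m].$$

Call $j\in M$ *informative* if $|\langle X_j,\delta_k\rangle|\ge\theta$ and $\max\{w_{D^-}(j),w_{D^+}(j)\}\le\theta/6$. This property does not depend on the labels in $M$.

**Step 1: informative indices carry signal.** Let $I\in\mathcal J$ contain $\eta$, have length at most $3h$ and have valid bands. Then $I\subset M$, $A^\pm\supset D^\pm$, and the slope is constant on each of $A^\pm$. For informative $j\in I$, it follows that $w_j\le\theta/6$ and $|d_j|\ge\theta-2w_j\ge2\theta/3\ge4w_j$. Therefore

$$v_j=\frac{d_j^2}{32(1+d_j^2)}\ge\frac{\theta^2}{104}. \tag{9}$$

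**Step 2: most indices are informative.** For $j\in M$ and $1\le g\le L$, put

$$\lambda_{g,j}^-=\log\{1+\ell_{(\eta-m,j-1]_g}(j)\},\qquad \lambda_{g,j}^+=\log\{1+\ell_{(j,\eta+m]_g}(j)\},\qquad \Lambda_g^\pm=\sum_{j\in M_g}\lambda_{g,j}^\pm .$$

Since $3h+m'\le m$, we have $\mathbb E\lambda_{g,j}^\pm\le\nu_j$. Since $\lambda_{g,j}^\pm$ is independent of $g_j$,

$$\mathbb E\Lambda_g^\pm\le\frac1{2L}\sum_{j\in M}\nu_j\le\frac{3h\theta^2}L\chi(3h)\le C\chi(3h).$$

Let $\Omega$ be the event that, for each sign, at most $L/8$ groups have $\Lambda_g^\pm>1$. Markov's inequality gives $\mathbb P(\Omega^c)\le C\chi(3h)$.

Suppose that $\Lambda_g^-\le1$, and write $V=V_{D_g^-}$ and $V'=V_{(\eta-m,j-1]_g}$. The operator $V^{-1/2}V'V^{-1/2}$ dominates $\mathbf I$ and has determinant at most $\exp(\Lambda_g^-)\le3$. So all its eigenvalues are at most $3$, and

$$\ell_{D_g^-}(j)\le3\,\ell_{(\eta-m,j-1]_g}(j).$$

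The analogous bound holds for the other sign.

Let $b_j$ indicate that, for some sign, more than $L/8$ groups have $\lambda_{g,j}^\pm>\log(1+\theta^2/1728)$. Then $\mathbb Eb_j\le C\nu_j/\theta^2$. On $\Omega\cap\{b_j=0\}$, for each sign, at least $3L/4$ groups have $\ell_{D_g^\pm}(j)\le\theta^2/576$. Hence $w_{D^\pm}(j)\le\theta/6$.

Fix $i\le3h$. By Markov's inequality, each of $(\eta-i,\eta]$ and $(\eta,\eta+i]$ has at least $i/2$ informative indices, except with probability $C\{\chi(3h)+\chi(i)\}$.

Now condition on the labels outside $M$. Among $i/2$ or more informative indices, at least $i/8$ have label zero, except with probability $\exp(-i/16)$, by Hoeffding's inequality. The same is true for nonzero labels.

**Step 3: detection.** Some $I^*=(s,e]\in\mathcal J$ of length $3h$ includes $(\eta-h,\eta+h]$. Apply Step 2 with $i=h$ and nonzero labels, noting that $\chi(h)\le3\chi(3h)$. The failure probability is at most $C\chi(3h)+2\exp(-\tau)$.

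Outside this failure event, and if $I^*$ has valid bands, (9) shows that the sum of $v_j$ over indices with nonzero label is at least $h\theta^2/832\ge2\tau$ on each side of $\eta$. Condition on the labels and on the responses outside $I^*$. By Lemma 2 and Markov's inequality, each of the two quantities in (3) at $t=\eta$ exceeds $\tau$, except with probability $\exp(-\tau)$.

Since $4\exp(-\tau)\le\alpha$, the event that $\mathcal E$ holds and $I^*$ is flagged has probability at least $1-2\alpha-C\chi(3h)$. On this event, $\eta$ is detected by an interval of length at most $3h$. If $i_0>3h$, the proof is complete.

**Step 4: localization.** Let $i_0\le3h$. Apply Step 2 with $i=i_0$ and label zero. The failure probability is at most $C\{\chi(3h)+\chi(i_0)\}+2\exp(-z)$.

Let $\mathcal F$ be generated by the covariates, the labels and the responses with nonzero label. The event $\mathcal E$, the flags, the selected interval $(s,e]$ and its coefficients $a_j,c_j,v_j$ are all $\mathcal F$-measurable. Given $\mathcal F$, the remaining responses are independent. On $\mathcal E$, Lemma 2 shows that

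$$\exp\Big\{Q(\eta)-Q(t)+\sum_{\eta<j\le t,\ g_j=0}v_j\Big\},\qquad\eta\le t<e, \tag{10}$$

is a supermartingale given $\mathcal F$.

For $t\ge\eta+i_0$, the sum in (10) is at least $i_0\theta^2/832\ge x+z$, by (9). If also $Q(t)\le Q(\widetilde\eta)+x\le Q(\eta)+x$, then (10) is at least $\exp(z)$. By Ville's inequality, such a $t$ exists with probability at most $\exp(-z)$. The case $t\le\eta-i_0$ is symmetric. Adding the failure probabilities gives (8). ∎

## Appendix B. Proof of Theorem 2

Let $\phi_1,\phi_2,\dots$ be the eigenfunctions of $K$. For $k\ge0$, let $E_k=\operatorname{span}\{\phi_l:2^k\le l<2^{k+1}\}$, with orthogonal projection $\Pi_k$, and put $\mathfrak a_k^2=2^{k(1-2r)}$. For part B, set $\alpha=1/2$.

**Step 1: scales.** Take $c\le1$, so that $\kappa^2\le c\le1$. Let $J\ge0$ be the largest integer with

$$2^J\le n\qquad\text{and}\qquad\kappa^2\sum_{k=0}^J\mathfrak a_k^{-2}\le1. \tag{11}$$

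Put $b=\lceil4n/2^J\rceil$ and $N=b2^J\in[4n,5n]$. By maximality, either $b\le9$ or $b\le C_rn\kappa^{2/(2r-1)}$, where $C_r$ depends only on $r$. For $c$ small enough,

$$b\kappa^2\le9\kappa^2+C_rn\kappa^{4r/(2r-1)}\le\tfrac12\log(1/\alpha). \tag{12}$$

For $i\in\{0,\dots,2^J-1\}$, let $i_k=\lfloor i/2^{J-k}\rfloor$ be the number formed by its first $k$ binary digits. Our models are indexed by $\vartheta=(i^*,u_1,\dots,u_J)$, where $0\le i^*<2^J$ and $u_k$ is a unit vector in $E_k$.

Let $p_k$ be $i_k^*$ with its last binary digit flipped. Then $i_k=p_k$ holds exactly when $i$ and $i^*$ first differ in digit $k$. In particular it holds for at most one $k$, and

$$\mathbf 1\{i<i^*\}=\sum_{1\le k\le J:\ i_k^*\text{ odd}}\mathbf 1\{i_k=p_k\}. \tag{13}$$

**Step 2: covariates.** Divide $\mathbb Z$ into epochs by a stationary renewal process. An epoch is *regular*, of length $N$, with probability $3/4$. Otherwise it is *auxiliary*, of length $N+1$. A regular epoch consists of $2^J$ consecutive cells of length $b$. Let $i(j)\in\{0,\dots,2^J-1\}$ be the cell of time $j$.

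For each epoch, independently draw:

- a uniform sign $\zeta$;
- for $1\le k\le J$, an orthonormal basis $(o_{k,i})_{0\le i<2^k}$ of $E_k$, uniform subject to $o_{k,p_k}=u_k$;
- a centred Gaussian element $G$ with covariance $\sum_{k>J}2^{-2rk}\Pi_k$;
- a centred Gaussian element $G'$ with covariance $\sum_{k=1}^J(2^{-2rk}\Pi_k+\mathfrak a_k^2u_k\otimes u_k)$.

Set

$$Z_j=\begin{cases}\zeta\big(\phi_1+\sum_{k=1}^J\mathfrak a_ko_{k,i(j)_k}\big)+G&\text{in a regular epoch},\\ \zeta\phi_1+G'+G&\text{in an auxiliary epoch},\end{cases}$$

and $X_j=\sum_l\varrho_l^{-1/2}\langle Z_j,\phi_l\rangle\phi_l$.

**Step 3: membership in $\mathfrak P$.** The sequence is centred and stationary. The type of the current epoch and the position within it form a finite irreducible aperiodic Markov chain, and the draws for different epochs are independent. So the sequence is geometrically strongly mixing. Since $\mathbb E\|\Pi_kZ_j\|^2\le2\mathfrak a_k^2$,

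$$\mathbb E\|X_j\|^2\le\sum_k2\mathfrak a_k^2/\varrho_{2^{k+1}}\le C_r\sum_ll^{-2r}/\varrho_l<\infty .$$

In an auxiliary epoch, the covariance of $Z_j$ is

$$T^\circ=\sum_{k\ge0}2^{-2rk}\Pi_k+\sum_{k=1}^J\mathfrak a_k^2u_k\otimes u_k .$$

A given time lies in an auxiliary epoch with probability at least $1/4$, so $T\succeq T^\circ/4$.

Now fix $v\in\mathcal L^2$ and condition on $j$ being in cell $i$ of a regular epoch. At most one of the terms $\mathfrak a_k\langle o_{k,i_k},v\rangle$ has $i_k=p_k$, and that term equals $\mathfrak a_k\langle u_k,v\rangle$. In each other term, $o_{k,i_k}$ is uniform on the unit sphere of a space of dimension $2^k-1$. These terms are independent, centred and sub-Gaussian, with variance proxies at most $2\cdot2^{-2rk}\|\Pi_kv\|^2$. In an auxiliary epoch, $\langle Z_j,v\rangle$ is $\zeta\langle\phi_1,v\rangle$ plus an independent Gaussian. Combining the two cases,

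$$(\mathbb E\langle Z_j,v\rangle^6)^{1/3}\le C\langle v,T^\circ v\rangle\le4C\langle v,Tv\rangle .$$

This proves the moment condition for finite linear combinations $f$ of the $\phi_l$, and Fatou's lemma extends it to all $f$. It also gives $T\preceq CT^\circ$.

The eigenvalues of $T^\circ$ are $2^{-2rk}$ with multiplicity $2^k$, except that for each $1\le k\le J$ one of them is raised to at most $2\mathfrak a_k^2$. For $t\le1$, at most $C_r\log(2/t)$ raised eigenvalues are $t$ or more. The number of eigenvalues that are at least $t$ is therefore of order $t^{-1/(2r)}$, and none exceeds $2$. Hence $\mathfrak s_l\asymp l^{-2r}$, with constants depending only on $r$.

**Step 4: a constant slope that imitates a change.** Define

$$f_\vartheta=\kappa\sum_{1\le k\le J:\ i_k^*\text{ odd}}\mathfrak a_k^{-1}u_k .$$

By (11), both $f_\vartheta$ and $f_\vartheta+\kappa\phi_1$ have norm at most one. By (13), in a regular epoch,

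$$\langle Z_j,f_\vartheta\rangle=\zeta\kappa\,\mathbf 1\{i(j)<i^*\}.$$

In every epoch, $\langle Z_j,\phi_1\rangle=\zeta$.

Let $\mathcal G$ be the event that $[1,n]$ lies within one regular epoch. Then

$$\mathbb P(\mathcal G)=\frac34\cdot\frac{N-n+1}{N+1/4}\ge\frac9{16}.$$

On $\mathcal G$, let $\Xi$ consist of the starting time of this epoch and its $\zeta$, bases and $G$. It determines $X_1,\dots,X_n$.

Give $i^*,u_1,\dots,u_J$ independent uniform priors. Conditionally on $i^*$ and $\mathcal G$, the bases are then independent and Haar distributed. So $\Xi$ is independent of $i^*$ given $\mathcal G$.

**Step 5: proof of part A.** Under the null take $f_j=f_\vartheta$. Under the alternative take $f_j=\kappa\phi_1\mathbf 1\{j\le\eta\}$, with $\eta$ uniform on $\mathcal N=[n/4,3n/4]$ and independent of $\vartheta$. On $\mathcal G$, the two mean vectors are

$$\mu_j^{0,i^*}=\zeta\kappa\mathbf 1\{i(j)<i^*\},\qquad\mu_j^{1,\eta}=\zeta\kappa\mathbf 1\{j\le\eta\}.$$

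Let $\Phi_\Xi(\mu)$ be the rejection probability of a test given $\Xi$, when the mean vector is $\mu$. The level constraint and Step 4 give

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,2^{-J}\sum_{i^*}\Phi_\Xi(\mu^{0,i^*})\Big]\le\alpha .$$

The vectors $\mu^{1,\eta}$ and $\mu^{0,i(\eta)}$ differ only in one cell, so their squared distance is at most $b\kappa^2$. The Cauchy–Schwarz inequality for the Gaussian likelihood ratio and (12) yield

$$\Phi_\Xi(\mu^{1,\eta})\le\exp(b\kappa^2/2)\,\Phi_\Xi(\mu^{0,i(\eta)})^{1/2}\le\alpha^{-1/4}\Phi_\Xi(\mu^{0,i(\eta)})^{1/2}.$$

Given $\Xi$, each value of $i(\eta)$ has probability at most $b/|\mathcal N|\le4b/n\le20\cdot2^{-J}$. By Jensen's inequality, the average power is at most

$$\mathbb P(\mathcal G^c)+\alpha^{-1/4}(20\alpha)^{1/2}\le\tfrac12+5\alpha^{1/4}.$$

**Step 6: proof of part B.** Take $f_j=f_\vartheta+\kappa\phi_1\mathbf 1\{j\le\eta\}$, with the same priors. On $\mathcal G$, let $P_{i^*,\eta}$ be the law of the responses given $\Xi$. Its mean is $\mu^{0,i^*}+\mu^{1,\eta}$. Each cell has $b$ points, so the Bayes risk is at least

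$$\mathbb E\Big[\frac{\mathbf 1_{\mathcal G}}{N|\mathcal N|}\sum_{\eta,\eta'\in\mathcal N}P_{i(\eta'),\eta}\big(|\widehat\eta-\eta|\ge n/10\big)\Big].$$

The means of $P_{i(\eta'),\eta}$ and $P_{i(\eta),\eta'}$ are at squared distance at most $2b\kappa^2\le\log2$. By Pinsker's inequality, these laws are within $1/2$ in total variation. If $|\eta-\eta'|\ge n/5$, the two corresponding error probabilities therefore sum to at least $1/2$. There are at least $n^2/25$ such ordered pairs, and $N|\mathcal N|\le5n^2$. This proves part B. ∎

## Appendix C. Proof of Theorem 3

**Proof of part A.** Put $\epsilon=\log^{-3}n$ and condition on the covariates. Clipping changes the mean of $y_j$ by at most $(R^2B^2+\sigma^2)/\log^4n$.

Theorem 3.5 of Pinelis (1994) states that a Hilbert-valued martingale with $q$ increments, each of norm at most $D$, has norm at least $t$ with probability at most $2\exp\{-t^2/(2qD^2)\}$. Apply it to the increments $(\bar y_j-\mathbb E\bar y_j)X_j$, with $D=2B\log^4n$ and $t=q\epsilon/2$. For large $n$, except with probability $2n\exp\{-\log^2n/(32B^2)\}\le1/n$,

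$$\Big\|\frac1q\sum_{j\in U}(\bar y_j-\mu_j)X_j\Big\|\le\epsilon\quad\text{for all intervals }U\subset[1,n]\text{ of length }q. \tag{14}$$

On this event, the true slope satisfies (7) on any interval without a change point.

**Proof of part B.** Let $\beta^-$ and $\beta^+$ be the slopes before and after $\eta_k$, and put

$$\delta=\beta^+-\beta^-,\qquad\theta=(1+\gamma)\pi RB/\log m,\qquad\epsilon'=2\sqrt{R\epsilon}=o(\theta).$$

Call $t\in\mathbb Z$ *blind* if $q^{-1}\sum_{t<j\le t+q}|\langle X_j,\delta\rangle|\ge\theta$ and there is a $\beta^{(t)}$ with $\|\beta^{(t)}\|\le R$ such that, for intervals $U$ of length $q$,

$$\frac1q\sum_{j\in U}|\langle X_j,\beta^{(t)}-\beta^-\rangle|\le\epsilon'\ \text{ if }U\subset(t-m,t],\qquad\frac1q\sum_{j\in U}|\langle X_j,\beta^{(t)}-\beta^+\rangle|\le\epsilon'\ \text{ if }U\subset(t,t+m].$$

By stationarity, the probability that $t$ is blind does not depend on $t$.

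Suppose that (14) holds and that $\beta$ satisfies (7) on $(\eta_k-m,\eta_k+m]$. For $U$ to the left of $\eta_k$, we get $\|q^{-1}\sum_{j\in U}\langle X_j,\beta-\beta^-\rangle X_j\|\le2\epsilon$. Taking the inner product with $\beta-\beta^-$ gives

$$\frac1q\sum_{j\in U}\langle X_j,\beta-\beta^-\rangle^2\le4R\epsilon=\epsilon'^2 .$$

The same holds on the right with $\beta^+$. So either $\eta_k$ is blind, or $q^{-1}\sum_{\eta_k<j\le\eta_k+q}|\langle X_j,\delta\rangle|<\theta$. It remains to show that any $m$ consecutive integers include only $o(m)$ blind ones.

Let $t_0<\dots<t_N$ be blind positions among $m$ consecutive integers, with gaps at least $q$ and $N\ge2$. For $1\le i\le N$, put

$$\bar X_i=\frac1q\sum_{t_{i-1}<j\le t_{i-1}+q}\operatorname{sign}(\langle X_j,\delta\rangle)X_j,\qquad x_i=\frac{\theta\,\bar X_i}{\langle\bar X_i,\delta\rangle}.$$

Since $\langle\bar X_i,\delta\rangle\ge\theta$, we have $\|x_i\|\le B$ and, for $1\le i,l\le N$,

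$$\big|\langle x_i,\beta^{(t_l)}\rangle-\langle x_i,\beta^-\rangle-\theta\,\mathbf 1\{i>l\}\big|\le\epsilon'. \tag{15}$$

Let $H$ be the $N\times N$ circulant matrix with $H_{ii}=0$ and $H_{il}=(\pi/N)\cot\{\pi(i-l)/N\}$ for $i\ne l$. Its rows sum to zero. The classical identity

$$\sum_{d=1}^{N-1}\cot(\pi d/N)\sin(2\pi ud/N)=N-2u,\qquad1\le u\le N-1,$$

shows that its eigenvalues have modulus at most $\pi$. A circulant matrix is normal, so

$$\sum_{i,l}H_{il}\langle x_i,\beta^{(t_l)}\rangle\le\pi\Big(\sum_i\|x_i\|^2\Big)^{1/2}\Big(\sum_l\|\beta^{(t_l)}\|^2\Big)^{1/2}\le\pi NRB .$$

For $1\le d\le N/2$, $(\pi/N)\cot(\pi d/N)=1/d+O(1/N)$. Therefore

$$\sum_{i>l}H_{il}=\frac\pi N\sum_{d<N/2}(N-2d)\cot\frac{\pi d}N=N\log N+O(N),\qquad\sum_{i,l}|H_{il}|=2N\log N+O(N).$$

Insert (15). The terms $\langle x_i,\beta^-\rangle$ cancel because the rows of $H$ sum to zero, and we obtain

$$(\theta-2\epsilon')\log N\le\pi RB+C(\theta+\epsilon').$$

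Thus $\log N\le(1+o(1))\log m/(1+\gamma)$.

From any set of integers, a greedy choice retains at least a fraction $1/q$ with gaps at least $q$. So $m$ consecutive integers include at most $q\,m^{1/(1+\gamma)+o(1)}$ blind positions. This is $o(m)$, because $m\ge n^a$.

**Proof of part C.** Let $\operatorname{sq}$ be the $2n$-periodic sequence equal to $1$ on $(0,n]$ and to $-1$ on $(-n,0]$. With $\lambda_l=(2l-1)\pi/n$ and $b_l=\{n\sin(\lambda_l/2)\}^{-1}>0$,

$$\operatorname{sq}(t)=\sum_{l=1}^nb_l\sin\{\lambda_l(t-\tfrac12)\},\qquad\Lambda:=\sum_{l=1}^nb_l=\frac2\pi\log n+O(1).$$

Indeed, both sides of the first identity equal $1$ at $t=1$ and have increments $(2/n)\sum_l\cos(\lambda_lt)$.

Let $\phi_0$ and $\phi_l,\phi_l'$, $1\le l\le n$, be orthonormal. Let $W$ be uniform on the integers modulo $2n$, and let $\zeta$ be an independent uniform sign. With $\iota=\kappa/(2RB)$, define

$$X_j=\zeta B\Big[\iota\phi_0+\sqrt{1-\iota^2}\sum_{l=1}^n\sqrt{b_l/\Lambda}\,\Big(\sin\{\lambda_l(j-W-\tfrac12)\}\phi_l+\cos\{\lambda_l(j-W-\tfrac12)\}\phi_l'\Big)\Big].$$

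This sequence is stationary and $\|X_j\|=B$. For an integer $v$, put

$$\beta_v=\frac{\kappa\Lambda}{2B\sqrt{1-\iota^2}}\sum_{l=1}^n\sqrt{b_l/\Lambda}\,\big\{\cos(\lambda_lv)\phi_l-\sin(\lambda_lv)\phi_l'\big\}.$$

Then $\|\beta_v\|\le(1-\gamma+o(1))R\le R$ and $\langle X_j,\beta_v\rangle=\zeta(\kappa/2)\operatorname{sq}(j-W-v)$.

Take $v$ uniform modulo $2n$. Then $W+v$ is uniform and independent of $(W,\zeta)$. So the average of these $2n$ null laws equals the average, over $\eta$ modulo $2n$, of the laws with the same covariates and mean $\zeta(\kappa/2)\operatorname{sq}(j-\eta)$.

For $\eta\in[n/4,3n/4]$, this mean is generated by the slope $-R\phi_0$ up to time $\eta$ and $R\phi_0$ afterwards. That model has $|\langle X_j,\delta_1\rangle|=\kappa$. Reversing both signs gives the law indexed by $\eta+n$. These alternatives make up at least one third of the $2n$ laws. The average rejection probability over all $2n$ laws is at most $\alpha$, so one of the alternatives has power at most $3\alpha$. ∎

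## Appendix D. Proof of Theorem 4

Condition on the $\sigma$-field $\mathcal F$ from the proof of Proposition 1, and work on $\mathcal E\in\mathcal F$. A selected interval then contains one change point $\eta$ and has valid bands. By Lemma 2, $\exp\{Q(\eta)-Q(t)\}$ is a nonnegative supermartingale started at $1$ as $t$ moves away from $\eta$ in either direction. Ville's inequality gives

$$\mathbb P\big(\eta\notin\mathcal C(x)\mid\mathcal F\big)\le\mathbb P\big(Q(\eta)-Q(\widetilde\eta)>x\mid\mathcal F\big)\le2\exp(-x).$$

This holds for every $\mathcal F$-measurable $x$. Since $\widehat{\mathcal K}$ is $\mathcal F$-measurable and $\mathcal E$ fails with conditional probability at most $\alpha$, both statements of part A follow.

For part B, repeat the proof of Theorem 1B and 1C, using Proposition 1 with the given $x$ and $i_0-1\le832(x+z)/\theta^2$. ∎
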